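# Provably Robust Floating-Point Networks Can Be Exponentially Smaller Than Real ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval universal approximation theorems guarantee that provably robust neural networks exist, both over the reals and over floating-point numbers. They do not say which arithmetic gives smaller networks. We show that floating point can win by an exponential factor.

We construct a classification task with $\mathrm{poly}(n)$ ternary inputs on which a polynomial-size floating-point network, with words of $n+O(\log n)$ bits, is certified by interval analysis on every example at radius $1/2$. This network needs no activation function. In contrast, every ReLU network over exact real arithmetic needs $2^{\Omega(n)}$ neurons to be certified noticeably above chance, whatever its depth and its real weights. We also nearly determine the price of lower precision on this task: each significand bit removed essentially doubles the size of the smallest provably robust network. All results are unconditional.

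**Keywords:** Neural networks · Provable robustness · Floating point · Interval analysis · Lower bounds

## 1 Introduction

**Background.** Interval analysis proves a network robust by pushing a box of inputs through it, one operation at a time. The interval universal approximation (IUA) theorems of [1, 2] show that this simple method suffices over the reals, provided that the network may be redesigned. Hwang, Lee, Park, Park, and Saad [3] proved an IUA theorem for floating-point networks. They also found that rounding errors make even the identity activation universal.

The networks in these theorems are enormous, so the theorems leave open how arithmetic affects the *cost* of provable robustness. One might expect exact arithmetic to be the best case, with floating point at most matching it.

**Key challenges.** Interval endpoints depend monotonically on the input box, which suggests using monotone circuit lower bounds. However, the classical methods [10, 11] apply to all monotone real gates alike, so they cannot tell rounding from ReLU. Moreover, a network with arbitrary real weights has no evident discretization. It can store information in the magnitudes of its values and recover small terms by cancelling large ones exactly.

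**This work.** Our task is to decide the winner of a layered game with $n$-bit payoffs. Repeated rounding computes the minimum and maximum of two integers with no loss under interval analysis, so a small floating-point network evaluates the game. We prove that neither ReLU over the reals nor any activation at lower precision can replace this mechanism efficiently. The obstacle lies entirely in certification, since both models have small networks that are robust on the task.

**Contributions.**

- We prove an exponential separation between provably robust floating-point networks and real ReLU networks with unrestricted weights and depth (§3, §5).
- We give nearly matching size bounds at every lower significand length (§3, §4.2).
- We deduce that outward rounding in the verifier, or replacing pooling units by ReLUs, can increase the required size exponentially (§4).

## 2 Preliminaries

### 2.1 Floating Point

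We use the model of [3]. A format has $E\ge5$ exponent bits and $M+1$ significand bits, where $3\le M\le 2^{E-1}$. It has at most $2^{E+M+1}$ values, including $\pm\infty$ and NaN. The operations $\oplus,\otimes$ round to nearest, with ties to even.

Put $\mathsf u=2^{-M}$. The floats in $[1,2]$ are the multiples of $\mathsf u$ in that interval. Also, $k\mathsf u/2^j$ is a float for integers $|k|<2^{M+1}$ and $0\le j\le3$.

### 2.2 Neural Networks

A network alternates affine maps with a coordinatewise activation $\sigma$. Its *size* is its number of non-input neurons. A *floating-point network* has finite floats as parameters and evaluates sums from left to right using $\oplus,\otimes$. An *exact network* has arbitrary real parameters and uses real arithmetic. Our networks have two outputs. They predict class 1 if the first output is larger, and class 2 otherwise.

### 2.3 Interval Semantics

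The interval semantics $\nu^\sharp$ of a network $\nu$ replaces each operation by the smallest interval containing its results on the operand intervals. Over floats, these are the results of the *rounded* operation, and a possible NaN yields the set of all floats [3]. Every interval operation is sound and monotone under inclusion.

A labeled point $\mathbf z$ is *certified* if every vector in $\nu^\sharp(\mathcal N(\mathbf z))$ predicts its label, where
$$\mathcal N(\mathbf z)=\{\mathbf z'\in[-1,1]^d:\|\mathbf z'-\mathbf z\|_\infty\le1/2\}.$$
For a floating-point network, boxes are intersected with the floats. The *certified accuracy* on a distribution is the probability that a random example is certified.

## 3 The Cost of Provable Robustness

### 3.1 The Classification Task

Fix an integer $c\ge1$. Throughout, $n$ is sufficiently large in terms of $c$, and
$$N=2^n,\quad T=2n^3,\quad L=7T,\quad W=n^{13},\quad \ell=n^{60+c},\quad \Lambda=(2L+3)N.$$

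**The game.** Each of the layers $1,\dots,L$ has $W$ *groups* of $\ell$ vertices. Let $V$ be the set of these $m=LW$ groups. Layers $0$ and $L+1$ each consist of one single-vertex group, called the source and the sink.

Every pair $(p,q)$ of vertices in consecutive layers carries two bits $\mathrm{top}_{pq},\mathrm{on}_{pq}$, an $(n+2)$-bit number $\mathrm{main}_{pq}$, and an $n$-bit number $\mathrm{bonus}_{pq}$. Together these form a vector $e\in\{0,1\}^d$ with $d=\mathrm{poly}(n)$. Define $\mathrm{val}(\text{sink})=0$ and
$$\mathrm{val}(p)=\min_{v}\max_{q\in v}\ \max\bigl\{\Lambda\,\mathrm{top}_{pq},\ \min\{\Lambda\,\mathrm{on}_{pq},\ \mathrm{main}_{pq}+\mathrm{bonus}_{pq}+\mathrm{val}(q)\}\bigr\},\tag{1}$$
where $v$ ranges over the groups of the next layer.

**Positive samples.** A sample $\alpha=(x,a)$ selects one uniform vertex from each group of $V$, forming a set $x$. It also assigns uniform *potentials* $a_u\in\{0,\dots,N-1\}$ to these groups. All choices are independent. The source and sink are selected, with potentials $1$ and $0$.

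In $e(\alpha)$, an edge between selected vertices in groups $u,v$ has
$$(\mathrm{top},\mathrm{on},\mathrm{main},\mathrm{bonus})=(0,\,1,\,2N+a_u-a_v,\,0).$$
All other bits are $0$.

**Negative samples.** A sample $\beta=(y,b)$ has uniform potentials $b_u\in\{0,\dots,N-1\}$ on $V$, and potential $0$ at the source and sink. Each vertex $p$ in layers $1,\dots,L$ has a *state* $y_p$. With probability $1-n^{-2}$ it is *dead*. Otherwise it is *alive* and has a uniform *move* $(v,\xi)$, where $v$ is a group of the next layer and $\xi\in\{0,1,2,4,\dots,N/2\}$. The source is alive with a uniform move of the form $(v,0)$, and the sink counts as alive. All choices are independent.

In $e(\beta)$, consider an edge $(p,q)$ from group $u$ to group $v$.

- If $p$ does not move to $v$, all its bits are $1$.
- If $p$ moves to $v$ and $q$ is dead, all its bits are $0$.
- If $p$ has move $(v,\xi)$ and $q$ is alive, it carries $(0,\,1,\,2N+b_u-b_v-\xi,\,\xi)$.

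**Lemma 1.** *We have $\mathrm{val}(\text{source})\ge2N(L+1)+1$ on every $e(\alpha)$, and $\mathrm{val}(\text{source})\le2N(L+1)$ on every $e(\beta)$.*

*Proof.* Induct backward from the sink, and let $u$ be a group in layer $i$. On $e(\alpha)$, the selected vertex of $u$ has value at least $a_u+2N(L+1-i)$: use the selected $q$ in each $v$. On $e(\beta)$, every alive vertex of $u$ has value at most $b_u+2N(L+1-i)$: use the group $v$ of its move. ∎

The task $\mathcal D_n$ outputs $e(\alpha)$ with label 1, or $e(\beta)-\mathbf 1$ with label 2, each with probability $1/2$. Its points lie in $\{-1,0,1\}^d$.

### 3.2 Main Result

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a choice of $c$ such that the following hold on $\mathcal D_n$.*

**(a)** *In every format $(E,M)$, with either the identity or the ReLU activation, some floating-point network of size $\mathrm{poly}(n)\cdot2^{\max\{n-M,0\}}$ has certified accuracy $1$.*

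**(b)** *Every exact ReLU network with certified accuracy at least $1/2+3/n$ has size $2^{\Omega(n)}$. The same holds for every fixed continuous nondecreasing activation with finitely many linear pieces.*

**(c)** *In every format $(E,M)$ and with any activation, every floating-point network with certified accuracy at least $1/2+3/n$ has size at least $2^{(1-\varepsilon)(n-E-M)}/\mathrm{poly}(n)$.*

*The polynomials depend only on $\varepsilon$.*

Take $M=n$ and $E=\lceil\log_2n\rceil+1$. Then a floating-point network of size $\mathrm{poly}(d)$ certifies every example. Exact ReLU networks need size $2^{d^{\Omega(1)}}$ to improve noticeably on a constant classifier.

### 3.3 Comparison With Existing Results

The differences between floats and reals found in [3] concern what can be represented at all. Similarly, [5, 6] show that certain functions, including the maximum, have no exact ReLU network whose interval bounds are precise on all boxes. These results do not bound the cost of classification, where a network may compute any function it likes and needs only correct signs on finitely many boxes. Theorem 1 gives a separation in this setting, at a constant radius.

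The theorem has limits. The task is artificial, its polynomial degrees are large, and the separation uses a precision that grows with $n$. It concerns interval analysis only, and part (b) does not cover smooth activations.

## 4 Implications

### 4.1 Robustness and Pooling

**Corollary 1.** *On $\mathcal D_n$, exact networks with binary min and max units reach certified accuracy $1$ at polynomial size. There are also polynomial-size ReLU networks, exact or in any fixed format, that are correct throughout $\mathcal N(\mathbf z)$ for every example $\mathbf z$.*

*Proof.* Evaluate (1) on the real numbers $e_i=\min\{\max\{2z_i,0\},1\}$, and output $(\mathrm{val}(\text{source}),\,2N(L+1)+\tfrac12)$. All operations are nondecreasing, so interval analysis evaluates the network at the two extreme corners. Lemma 1 then gives the first claim. Rewriting min and max with ReLUs preserves the function, which gives the exact ReLU network.

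In a fixed format, every function from the floats in $[-1,1]$ to $\{0,1\}$ has a constant-size ReLU network [3, Theorem 1]. Use this to compute the bits $[z_i>0]$. Then evaluate (1) by a polynomial-size circuit of NOR gates $\mathrm{ReLU}(1-p-q)$. ∎

Hence the lower bounds measure only the cost of certification. By Theorem 1(b), pooling units also cannot be compiled into exact ReLUs at polynomial cost while preserving certificates.

### 4.2 Quantization and Outward Rounding

**Corollary 2.** *Let $E=\lceil\log_2n\rceil+1$ and $3\le M\le n$. The smallest floating-point network certifying all of $\mathcal D_n$ has size between $2^{(1-\varepsilon)(n-M)}/\mathrm{poly}(n)$ and $2^{n-M}\mathrm{poly}(n)$.*

This restates parts (a) and (c). The proof of (c) uses only the precision of the stored activations, so wider weights and accumulators do not help.

**Corollary 3.** *Suppose interval analysis rounds outward, so that each interval encloses the real results of its operation. Then a ReLU or identity network in any format needs size $2^{\Omega(n)}$ to reach certified accuracy $1/2+3/n$ on $\mathcal D_n$.*

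*Proof.* By induction, these intervals contain the intervals of the exact network with the same parameters. Apply Theorem 1(b). ∎

Thus the decision in [3] to follow the rounding of the actual execution can save an exponential factor.

## 5 Proof of the Main Result

We first construct the floating-point network (§5.1). We then state five rules for proving lower bounds on $\mathcal D_n$ (§5.2), and apply them to low precision (§5.3) and exact arithmetic (§5.4). The rules are proved in §A.

### 5.1 Proof of Theorem 1(a)

Store an integer $z$ as $z\mathsf u$. Put $R=2^k$, where $k=\min\{M-3,n\}$. All weights and neuron values below are nonnegative, so ReLU and the identity behave alike.

**Lemma 2.** *The minimum and maximum of two stored integers in $[0,2R]$ can be computed by $O(n^2)$ neurons with nonnegative weights.*

*Proof.* Integer sums with results in $[0,2^M]$ are exact. For $0\le z\le2^M-2$, three neurons compute
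$$\bigl(((\tfrac12\otimes z\mathsf u)\oplus\tfrac34\mathsf u)\oplus1\bigr)\oplus(-1-\mathsf u)=\lfloor z/2\rfloor\mathsf u,$$
where only the addition of $1$ rounds.

Given $G$ and $p$ with $|p-G|<4R$, start from $z=p$ and repeat $z\leftarrow\lfloor(G+z+1)/2\rfloor$ a total of $k+2$ times. The result is
$$G+\lceil(p-G)/(4R)\rceil=G+[p>G].$$

Let $p_j=\lfloor p/2^j\rfloor$, $q_j=\lfloor q/2^j\rfloor$, and $G_j=\max\{p_j,q_j\}$. Then $G_{k+2}=0$ and $G_j\in\{2G_{j+1},2G_{j+1}+1\}$. To obtain $G_j$, start from $G=2G_{j+1}$ and apply the update above, first with $p_j$ and then with $q_j$.

For the minimum, start from $2G_{j+1}+1$ and iterate $z\leftarrow\lfloor(G+z)/2\rfloor$, which gives the update $G-[p<G]$. Every number halved is at most $4R+2\le2^M-2$. ∎

Represent an integer $z\in[0,\Lambda]$ by its $\Lambda/R$ *windows* $z^{(j)}=\mathrm{clamp}(z-jR;0,R)$, for $0\le j<\Lambda/R$. Set $z^{(j)}=R$ for $j<0$. Minimum and maximum act windowwise. For a bit $e_i$, every window of $\Lambda e_i$ equals $Re_i$.

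For a constant $h=h_1R+h_0$ with $0\le h_0<R$, window $j$ of $\min\{z+h,\Lambda\}$ is
$$\mathrm{clamp}\bigl(z^{(j-h_1-1)}+z^{(j-h_1)};\,R-h_0,\,2R-h_0\bigr)-(R-h_0).$$
Also, $\min\{z+he_i,\Lambda\}=\max\{z,\min\{z+h,\Lambda e_i\}\}$. By Lemma 2, we can therefore evaluate (1) in depth $\mathrm{poly}(n)$ with $\mathrm{poly}(n)\cdot\Lambda/R$ neurons. This count includes copying values between layers. The first output is window $2N(L+1)/R$ of $\mathrm{val}(\text{source})$, and the second is the constant $\mathsf u/2$.

Obtain the stored bits from the network input by
$$z_i\mapsto\bigl(((\tfrac{\mathsf u}4\otimes z_i)\oplus\tfrac{\mathsf u}2)\oplus1\bigr)\oplus(-1).$$
This sends $-1,-\frac12$ to $0$ and $\frac12,1$ to $\mathsf u$.

All operations are nondecreasing, so interval analysis evaluates the network at the lower and upper corners of the box. The lower corner for a positive example yields $e(\alpha)$, and the upper corner for a negative example yields $e(\beta)$. By Lemma 1, both are certified. ∎

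### 5.2 Rules for Lower Bounds

For $e\in\{0,1\}^d$, let $\mathcal B(e)=\prod_i[e_i-\frac12,\frac12]$. A pair $(\alpha,\beta)$ has a *violation* at a quantity in the network if its interval on $\mathcal B(e(\beta))$ is not contained in its interval on $\mathcal B(e(\alpha))$. At input $i$, this means $e_i(\alpha)>e_i(\beta)$.

Let $X^*$ and $Y^*$ be the sets of certified positive and negative samples. The box $\mathcal B(e(\alpha))$ lies in $\mathcal N(e(\alpha))$, while $\mathcal B(e(\beta))$ meets $\mathcal N(e(\beta)-\mathbf 1)$. Consequently,
$$\text{every pair in }X^*\times Y^*\text{ has a violation at an output.}\tag{2}$$

**Protocols.** A *relation* is a set of pairs $(\alpha,\beta)$. A *triangle* is a relation $\{(\alpha,\beta)\in X\times Y:f(\alpha)>g(\beta)\}$ with extended-real *labels* $f,g$. A rectangle $X\times Y$ is a triangle with constant labels.

A *protocol* is a decision tree whose queries are comparisons $f(\alpha)>g(\beta)$, for arbitrary functions $f,g$. We think of two players holding $\alpha$ and $\beta$. One query lets either player announce a bit. Two queries test equality of their strings, so binary search on prefixes finds the first difference.

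**Consistency.** Fix integers $w\ge1$ and $Z$ with
$$n^{(c+100)w}\le N,\qquad 1\le Z\le\sqrt N.$$
The *deficit* of a group is $D_u=b_u-a_u$. It is $-1$ at the source and $0$ at the sink. For a *level* $k\in\{1,2,3,4\}$ and a layer $i$, put
$$\zeta_k(i)=\begin{cases}0&\text{if }i>(k+1)T,\\ Z&\text{if }k\ge3\text{ and }T<i\le(k+1)T,\\ 1&\text{otherwise.}\end{cases}$$
A group $v$ in layer $i$ is *$k$-admissible* if either $-\zeta_k(i)\le D_v<0$, or $D_v\ge0$ has at most $\max\{L-i,0\}$ ones in binary.

A *probe* for $\alpha=(x,a)$ is a set $K\subseteq x$. Let $K^+$ be $K$ together with the source. The triple $(K,a,\beta)$ is *$k$-consistent* if every alive $p\in K^+$, in group $u$ and with move $(v,\xi)$, satisfies:

1. $D_v=D_u-\xi$;
2. $v$ is $k$-admissible;
3. if $v$ contains a vertex of $K$, that vertex is alive.

The groups $v$ occurring here are the *heads*. Consistency passes to subsets of $K$ and to higher levels. Informally, a consistent pair shows no input violation on the probe, and gives no local sign that one must exist.

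**Refutation.** We maintain sets $A,B$ of surviving positive and negative samples, initially all of them. The *cost* of deleting samples is their total probability, summed over the two sample spaces.

A relation is *$k$-refuted* if each $\alpha\in A$ has a probe $K(\alpha)$ of size at most $2w$ such that no surviving pair in the relation makes $(K(\alpha),a,\beta)$ $k$-consistent. This property passes to lower levels and persists under deletions.

A relation is *$k$-reducible* if a protocol of depth at most $n^3$ finds, for each of its surviving pairs, a $k$-refuted relation containing that pair.

**Tame labels.** A *block* $(i,j]$ consists of the groups in layers $i+1,\dots,j$. It is *long* if $1\le i\le T$ and $5T<j\le6T$. A *line* for the block consists of all samples obtained from one sample by adding a common integer to its potentials in the block.

A label on a set of samples is *$Q$-tame* if each sample can be given a *tag* of at most $2w$ groups with the following property. For every long block $(i,j]$, every line, and every tag avoiding layers $i$ and $j$, the samples on that line with that tag have at most $Q$ distinct labels. In particular, a label with at most $Q$ values is $Q$-tame.

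**Lemma 3.** *Put $\delta=8n^{-cw}$ and $\Gamma=n^{100w}$.*

**(R1)** *Each relation $e_i(\alpha)>e_i(\beta)$ is 4-refuted.*

**(R2)** *A 2-reducible triangle with a $Q$-tame label on either side can be 4-refuted at cost $\delta+\Gamma QZ/N$.*

**(R3)** *Let $f,g$ be integer labels on $X,Y$, and suppose that the relation $|f-g|\ge2$ on $X\times Y$ is 2-reducible. At cost $\delta+\Gamma Z/N$, one can partition $X=X'\cup X''$ so that $f$ is 3-tame on $X'$ and $X''\times Y$ is 4-refuted. The same holds with the two sides exchanged.*

**(R4)** *Let $f,g$ take values in $\mathbb Z\cup\{\pm\infty\}$, and let $C$ be a positive integer. If $\{f>g\}$ is 2-reducible and $\{f>g+C\}$ is 4-reducible, then $\{f>g\}$ can be 2-refuted at cost $\delta+\Gamma C/Z$.*

**(R5)** *If $X\times Y$ is 1-refuted after deletions of total cost $\chi$, then $\Pr[X]+\Pr[Y]\le1+3/n+\chi$.*

By (R5), refuting $X^*\times Y^*$ at cost below $3/n$ shows that the certified accuracy is below $1/2+3/n$.

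### 5.3 Proof of Theorem 1(c)

Let the network have size $s$. We may assume $s\le N$. Set
$$Q=2^{E+M+1},\qquad Z=1,\qquad w=\left\lfloor\frac{\log_n(N/Q)}{c+100}\right\rfloor.$$
If $w<1$, the claimed bound is trivial.

Order the floats with NaN on top, so that every abstract interval is an interval of this order. A violation at a hidden neuron is then a union of two triangles, one for each endpoint. Their labels have at most $Q$ values.

Suppose a neuron has a violation. By monotonicity under inclusion, so does its complete sum of products. Either the first product has a violation, or binary search finds two consecutive partial sums of which only the second has one. In both cases we find a product with a violation, and hence a preceding neuron or input with one. This takes $O(\log(s+d))$ queries.

Starting from (R1), apply (R2) to both triangles of each hidden neuron in order. By (2), one more application refutes $X^*\times Y^*$. The total cost is at most $9(2s+1)n^{-cw}$, and it must be at least $3/n$. Since
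$$n^{cw}\ge n^{-c}(N/Q)^{c/(c+100)},$$
choosing $c$ with $c/(c+100)\ge1-\varepsilon$ proves (c). ∎

### 5.4 Proof of Theorem 1(b)

An exact neuron can take too many values for (R2). We instead track magnitudes. Where large terms cancel for both players, (R3) makes their magnitude tame. Elsewhere, one player can follow the largest terms unaided, which gives a short protocol for (R4).

**Endpoint circuit.** The lower endpoints and negated upper endpoints on $\mathcal B(e)$ are computed by a circuit with nodes $1,\dots,s$. Its first $d$ nodes have $o_k=e_k$ and $h_k=1$. Each later node has
$$h_k=\kappa_k+\sum_{j<k}\omega_{kj}o_j,\qquad \omega_{kj}\ge0,$$
and is either *positive*, with $o_k=\max\{h_k,0\}$, or *negative*, with $o_k=\min\{h_k,0\}$. Inputs count as positive.

Indeed, an affine layer acts on these endpoints with nonnegative coefficients. Each activation in (b), and its reflection $t\mapsto-\sigma(-t)$, is a constant plus a nonnegative combination of clamps, and each clamp needs at most two nodes. Thus $s=d+O(\text{size})$. We include the four output endpoints among the $h_k$. Note that always $o_k\in\{0,h_k\}$.

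Put $\theta=s^{-7}$ and $\gamma=\theta/(4s)$. Define $\lambda_k=\lfloor\log_{1+\gamma}|o_k|\rfloor$ at positive nodes, and the negative of this at negative nodes, with $\log0=-\infty$. Let
$$G_k=\{(\alpha,\beta):\lambda_k(\alpha)>\lambda_k(\beta)\}.$$
A pair in $G_k$ has $o_k(\alpha)>o_k(\beta)$. Conversely, a pair lies in $G_k$ if $o_k(\alpha)-o_k(\beta)$ is positive and at least $\gamma\max\{|o_k(\alpha)|,|o_k(\beta)|\}$.

**Expanding a node.** Fix $k>d$. For $S\subseteq\{1,\dots,k-1\}$, substitute $h_j$ for $o_j$ for all $j\in S$, from the largest index down. This gives
$$h_k=\kappa_S+\sum_{j<k}\tau_j,\qquad \tau_j=\omega_{S,j}\,o_j,\tag{3}$$
valid whenever all nodes of $S$ have nonzero outputs. The coefficients depend only on $k$ and $S$. They satisfy $\omega_{S,j}\ge0$, with $\omega_{S,j}=0$ for $j\in S$.

Each player starts with $S=\emptyset$ and runs steps $t=1,\dots,s$. At step $t$, let $\mu_t=\max_j|\tau_j|$. If $\mu_t=0$, the player *picks* $0$ and leaves $S$ unchanged. Otherwise the player picks the least $j$ maximizing the score $\rho_{k,t,j}|\tau_j|$, and adds it to $S$. Always $\mu_s=0$.

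Choose the multipliers $\rho_{k,t,j}$ independently and uniformly from $[1,2]$. Given the earlier steps, a specified ratio of two nonzero scores lies in $[1-16\theta,1]$ with probability at most $32\theta$. We can therefore fix the multipliers and delete positive samples at cost $32\theta s^4\le1/n$ so that the following holds. In every expansion of every $\alpha\in A$, each losing score is at most $1-16\theta$ times the winning score.

The players are *aligned at step $t$* if their earlier picks agree. They then share the coefficients in (3).

**Lemma 4.** *Let a surviving pair be aligned at step $t$, with $\mu=\max\{\mu_t(\alpha),\mu_t(\beta)\}>0$. With $O(\log s)$ queries, the players find $j<k$ with $(\alpha,\beta)\in G_j$, provided that either*

*(i) $h_k(\alpha)-h_k(\beta)\ge\theta\mu/4$; or*

*(ii) $h_k(\alpha)-h_k(\beta)\ge-2\theta\mu$, and either their picks at step $t$ differ or one player's $\mu_t$ is at least twice the other's.*

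*Proof.* Put $\Delta_j=\tau_j(\alpha)-\tau_j(\beta)$, so that $\sum_j\Delta_j=h_k(\alpha)-h_k(\beta)$. Suppose the players know a set of indices over which the $\Delta_j$ sum to at least $\theta\mu/4=s\gamma\mu$. Repeatedly keep a half whose average is at least $\gamma\mu$. Each test is a comparison, because one of the players knows $\mu$. The search ends with $\Delta_j\ge\gamma\mu$, which implies $(\alpha,\beta)\in G_j$. This handles (i).

In case (ii), we first find $j$ with $|\Delta_j|\ge4\theta\mu$. If the two values of $\mu_t$ differ by a factor of at least two, take a term of magnitude $\mu$. Otherwise the picks $i$ of $\alpha$ and $i'$ of $\beta$ are distinct and nonzero. Let their winning scores be $F$ and $F'$, so that $\max\{F,F'\}\ge\mu$. Then
$$2|\Delta_{i'}|\ge F'-(1-16\theta)F,\qquad 2|\Delta_i|\ge F-F'.$$
If $F'\ge F$, use the first inequality. If $F'<F$, add the two. In either case one of $i,i'$ is the required index $j$.

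If $\Delta_j>0$, we are done. Otherwise the remaining differences sum to at least $2\theta\mu$, and the search above applies. ∎

If $h_k(\alpha)>h_k(\beta)$, the picks differ at some step, since otherwise both values equal the final $\kappa_S$. Applying Lemma 4(ii) at the first difference shows:
$$\text{if all }G_j\ (j<k)\text{ are 2-refuted, then }\{h_k(\alpha)>h_k(\beta)\}\text{ is 2-reducible.}\tag{4}$$

We now 2-refute $G_k$ by induction on $k$. Rule (R1) handles the inputs. Let $k>d$ be a positive node.

**Exceptional relations.** A player *cancels* at step $t$ if $|h_k|<\theta\mu_t$. Let $t_\alpha,t_\beta$ be the first steps at which the players do not cancel. We 4-refute the following relations for each $t$.

In (E1)–(E4), both players cancel before step $t$. If their picks differ before $t$, Lemma 4(ii) applies at the first difference. So when checking 2-reducibility, we may assume that they are aligned at $t$.

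**(E0)** The rectangle $h_k(\alpha)>0\ge h_k(\beta)$. Use (4) and (R2).

**(E1)** For each $i\ne i'$, the rectangle where $t<t_\alpha,t_\beta$ and the picks at step $t$ are $i,i'$. Use Lemma 4(ii) and (R2).

**(E2)** The rectangle where $t=t_\alpha<t_\beta$, $h_k(\alpha)>0$, and $h_k(\beta)\le\theta\mu_t(\beta)/4$. If $\mu_t(\beta)\ge2\mu_t(\alpha)$, Lemma 4(ii) applies. Otherwise $h_k(\alpha)\ge\theta\mu/2$, and Lemma 4(i) applies. Use (R2).

**(E3)** Let $X_t=\{\alpha:t<t_\alpha\}$ and $Y_t=\{\beta:t<t_\beta\}$, both labeled by $f_t=\lfloor\log_2\mu_t\rfloor$. Lemma 4(ii) verifies the hypothesis of (R3). We obtain a partition $X_t=X'_t\cup X''_t$ with $f_t$ 3-tame on $X'_t$. The relation (E3) is the 4-refuted rectangle $X''_t\times Y_t$.

**(E4)** The triangle where $\alpha\in X'_t$, $t_\beta=t$, $h_k(\beta)>0$, and $2^{f_t(\alpha)}>2h_k(\beta)/\theta$. Here $\mu_t(\alpha)>2\mu_t(\beta)$ and $h_k(\alpha)-h_k(\beta)\ge-\frac32\theta\mu$. Use Lemma 4(ii), and (R2) with the tame label.

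**Following one large term.** For $\alpha$ with $o_k(\alpha)>0$, let $t^*$ be the least $t$ such that $t=t_\alpha$ or $\alpha\in X''_t$. At step $t^*$, the largest summand in (3) is at least $h_k(\alpha)/s$. Its index $j$ is the *successor* of $k$, where $j=0$ stands for the constant $\kappa_S$. The successor depends only on $\alpha$. Unless it is $0$, it is a positive node with $o_j(\alpha)>0$.

Write $r_j=o_j(\alpha)/o_j(\beta)\in(0,\infty]$ for such nodes, and $r_0=1$. With $P=4s^2/\theta$, we claim that outside the exceptional relations,
$$r_k\le P\max\{1,r_j\}.\tag{5}$$

Avoiding (E0) gives $h_k(\beta)>0$. If $t_\beta<t^*$, then $\alpha\in X'_{t_\beta}$, and avoiding (E4) gives
$$h_k(\alpha)<\theta\mu_{t_\beta}(\alpha)<4h_k(\beta).$$

Now suppose $t^*\le t_\beta$. Avoiding (E1) makes the players aligned at $t^*$. We also have $\mu_{t^*}(\beta)\le4h_k(\beta)/\theta$. This is immediate if $t^*=t_\beta$. If $t^*<t_\beta$, avoiding (E3) forces $t^*=t_\alpha$, and avoiding (E2) gives the bound. Hence every summand of (3) at $\beta$, including the constant, is at most $4s\,h_k(\beta)/\theta$. Comparing the two values of the summand with index $j$ proves (5).

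If (5) fails, the players can follow this case analysis and identify an exceptional relation with $O(\log s)$ queries. For an input node, take successor $0$ and the exceptional relation from (R1). Then (5) holds there too.

**Completing the induction.** Choose an integer $C=s^{O(1)}$ with $(1+\gamma)^C\ge P^s$. If $\lambda_k(\alpha)>\lambda_k(\beta)+C$, then $r_k>P^k$. The player holding $\alpha$ knows the whole chain of successors from $k$ to $0$.

Binary search along this chain finds a node $i$ with successor $j$ such that $r_i>P^i$ and $r_j\le P^j$. Each round announces one node and makes one comparison, so the search uses $O(\log^2s)$ queries. Since $j<i$, inequality (5) fails at $i$, and the players find a 4-refuted relation.

Thus $\{\lambda_k(\alpha)>\lambda_k(\beta)+C\}$ is 4-reducible. By (4), $G_k$ is 2-reducible. Rule (R4) now 2-refutes $G_k$.

For a negative node, negate all values and exchange the players. The differences $\Delta_j$ and the hypotheses of Lemma 4 are unchanged. Rules (R2) and (R3) hold on either side. The same argument therefore applies, with $\beta$ determining a chain of negative nodes.

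**Total cost.** By (2) and (4), $X^*\times Y^*$ is 2-reducible, and (R2) refutes it. Take
$$Z=2^{\lfloor n/2\rfloor},\qquad w=\left\lfloor\frac{\log_nN}{4(c+100)}\right\rfloor.$$
Then $\Gamma\le N^{1/4}$ and $\delta\le8n^cN^{-1/404}$. We used the rules $O(s^4)$ times, with $Q\le3$ and $C=s^{O(1)}$. The total cost is at most
$$1/n+s^{O(1)}n^cN^{-1/404}.$$
If $s\le N^{c_0}$ for a small absolute constant $c_0>0$, all protocols have depth at most $n^3$ and this cost is below $3/n$. This proves (b). ∎

## 6 Related Work

**Floating-point networks.** The closest work is [3], from which we take the model and the idea of computing with rounding errors. Park et al. [4] study expressiveness under more general execution semantics. Murray [23] shows that rounding can invalidate real-arithmetic certificates, and Alsmann et al. [24] study the complexity of verifying a given quantized network. Rounding to an integer by adding and subtracting a constant is a standard device [22].

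**Monotone networks and circuits.** Bakaev et al. [7] show that ReLU networks with nonnegative weights cannot approximate the maximum. Size lower bounds are known for monotone threshold networks [8] and for monotone and input-convex networks [9]. Endpoint circuits are real-valued and use both convex and concave clamps, so these models do not cover them. Rosenbloom [16] separated monotone real circuits from Boolean circuits by counting, and de Rezende et al. [17] gave an explicit separation for monotone formulas. Theorem 1(b) separates two classes of monotone *real* circuits. Our passage from intervals to monotone computation parallels the one for hazard-free circuits [20].

**Proof techniques.** Comparison protocols and triangles come from [14, 15]. Lemma 5 below adapts the deletion argument of [11], the spread-family method of [12], and the halving argument for comparisons used in [13]. Our game is inspired by the coloured local search formulas studied in [19]. Expanding large terms first is in the spirit of Beimel and Weinreb [18]. What distinguishes rounding from ReLU in our proof is the treatment of unbounded magnitudes and cancellation in (R3), (R4), and §5.4.

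## A Proofs of the Results in §5.2

### A.1 Technical Lemma

We use Janson's inequality [21]. Include each element of a finite set independently with probability $\pi$, and consider a family of nonempty subsets. Let $\mu$ be the expected number of included members. Let $\bar\Delta$ be the expected number of ordered intersecting pairs of included members, counting equal pairs. Then no member is included with probability at most $\exp(-\mu^2/(2\bar\Delta))$.

**Lemma 5.** *Let $k\in\{1,3\}$. A $(k+1)$-reducible triangle can be $k$-refuted, with probes of size at most $w$, at cost $4n^{-cw}$.*

*Proof.* Let the triangle be $\{f>g\}$ on $X\times Y$, and put $r=n^{60}$. A family $H$ of selections is *spread over $K$* if all its members contain $K$, and each nonempty vertex set $J$ disjoint from $K$ lies in at most a fraction $r^{-|J|}$ of them.

A $k$-consistent triple $(K,a,\beta)$ is *prepared* if the following hold.

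- There is a set $U\subseteq V$ of admissible groups with nonnegative deficits, none containing a vertex of $K$. It includes every head in $V$ that has nonnegative deficit and contains no vertex of $K$. Each $u\in U$ has a designated move $(v,\xi)$ with $v\in U\cup\{\text{sink}\}$ and $D_v=D_u-\xi$.
- For each head with negative deficit, each of the next $n^3+1$ layers has at least $n^7$ groups with that same deficit.

This property depends only on $K,a,b$, and the states on $K^+$. We first handle prepared triples, and then reduce to them.

**Step 1: Choosing probes.** For each $a$, start with $H_0=\{x:(x,a)\in X\cap A\}$. While $|H_0|>n^{-cw}\ell^m$, perform the following *stage*.

Take a maximal set $K$ contained in at least a fraction $r^{-|K|}$ of $H_0$, and let $H$ consist of the members containing it. By maximality, $H$ is spread over $K$. Moreover,
$$n^{-cw}\ell^mr^{-|K|}<|H|\le\ell^{m-|K|},$$
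so $|K|\le w$. Let $x^*$ minimize $f(x,a)$ on $H$. Assign the probe $K$ to $(x^*,a)$, and remove $x^*$ from $H_0$.

There are at most $(\ell N)^m\le e^{n^{18}}$ stages in total. The samples of $X\cap A$ left without a probe have probability at most $n^{-cw}$.

**Step 2: Prepared triples.** Fix a stage, and fix $b$ and the states on $K^+$ so that the triple is prepared. Let $\mathcal Y$ be the set of $y$ with these states such that $(y,b)\in Y\cap B$ and $g(y,b)<f(x^*,a)$. We claim that $\mathcal Y$ has conditional probability below $e^{-n^{25}}$.

Suppose not. With $a,b$ fixed, all pairs in $H\times\mathcal Y$ lie in the triangle. We follow its protocol, enlarging $K$ and shrinking $H$ and $\mathcal Y$. Call a head in $V$ *open* if it contains no vertex of the current $K$. After $j$ rounds we maintain these invariants.

1. All pairs in $H\times\mathcal Y$ reach the same protocol node. The family $H$ is spread over $K$, and $|H|>n^{-cw}\ell^m4^{-j}r^{-|K|}$. Consequently $|K|\le w+j$.
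2. The set $\mathcal Y$ fixes the states on $K^+$, and they are $(k+1)$-consistent. Vertices of $K$ in groups of $U$ are alive. Each open head lies in $U$, or has the same negative deficit as an original head at most $j$ layers above it.
3. Given these states, $\mathcal Y$ has probability at least $e^{-n^{25}}(4\ell^m)^{-j}$.

*Extending the probe.* Suppose $H'\subseteq H$ has size at least $|H|/4$. Suppose also that each $x\in H'$ comes with a set $J(x)\subseteq x\setminus K$ satisfying $|K\cup J(x)|\le2n^3$. We show how to add some $J(x)$ to $K$ while preserving invariant 2, losing at most a factor $2\ell^m$ in the probability of $\mathcal Y$.

For each open head $v$ with negative deficit, choose a random group $v'$ with the same deficit in the next layer. There are at least $n^7$ choices, and all are $(k+1)$-admissible because $T\ge n^3+1$. For a given $x$, the probability that some $v'$ meets $K\cup J(x)$ is at most $4n^6/n^7\le1/2$. Fix the choices so that this fails to happen on a subfamily $H''$ with $|H''|\ge|H|/8$.

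Give each vertex a *desired state*: the move $(v',0)$ in such a head $v$, the designated move in a group of $U$, and dead elsewhere. For $x\in H''$, fixing the desired states on $J(x)$ preserves invariant 2. Indeed, newly probed heads are alive, moves from $U$ lead to $U$ or the sink, and all other new moves lead outside the probe.

Each vertex has its desired state independently, with probability at least $\pi=n^{-17}$. By thinning, assume that this probability is exactly $\pi$. For the family $\{x\setminus K:x\in H''\}$, spreadness gives
$$\frac{\bar\Delta}{\mu^2}\le\sum_{i\ge1}\binom mi\left(\frac8{\pi r}\right)^i\le\frac{16m}{\pi r}.$$
By Janson's inequality, some member has all its desired states except with probability $e^{-\pi r/(32m)}\le e^{-n^{26}}$. This is far below the bound in invariant 3. So this event covers at least half of $\mathcal Y$, and a single $x\in H''$ works for a fraction at least $1/(2\ell^m)$ of $\mathcal Y$. This proves the extension statement.

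*One round.* Let the next query be $f'(\alpha)>g'(\beta)$, and let $z$ be a median of $f'$ on $H$. If $g'<z$ on at least half of $\mathcal Y$, keep that part and $H_1=H\cap\{f'\ge z\}$. Otherwise keep the part where $g'\ge z$ and $H_1=H\cap\{f'\le z\}$. The answer is now fixed.

Repeatedly extract spread parts from $H_1$, using maximal sets $J$ disjoint from $K$ as in Step 1, until fewer than $|H|/4$ members remain. Each part is spread over its set $K\cup J$ and has size at least $r^{-|J|}|H|/4$. In particular, $|K\cup J|\le w+j+1$. The parts cover at least $|H|/4$ members. Apply the extension statement, with $J(x)$ the set defining the part of $x$, and replace $H$ by the chosen part. All three invariants persist.

At a leaf, extend once more. This time let $J(x)$ be the probe of $(x,a)$ for the leaf's refuted relation, minus $K$. We obtain a surviving $(k+1)$-consistent pair in that relation, a contradiction. The claim follows.

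Now delete the positive samples left over in Step 1, and the sets $\mathcal Y$ for all stages and all prepared conditionings. The cost is at most $n^{-cw}+1/N$. Every surviving pair in $X\times Y$ with a prepared triple then satisfies $f(\alpha)\le g(\beta)$.

**Step 3: Reducing to prepared triples.** Let $I\subseteq V$ have size at most $2w+1$. For $\alpha\in X\cap A$, let $P(\alpha,I)$ consist of the samples in $X\cap A$ with the same $x$, the same probe, the same potentials on $I$, and label at least $f(\alpha)$. Regard it as a subset of $\{0,\dots,N-1\}^{V\setminus I}$. Similarly, let $P(\beta,I)$ consist of the samples in $Y\cap B$ with the same $y$, the same potentials on $I$, and label at most $g(\beta)$.

Simultaneously delete all samples for which some such set has density below $N^{-2}$. Fix $I,x$, the probe, and the potentials on $I$. The positive samples deleted on account of $I$ all lie in the set $P(\alpha,I)$ of the one with least label. The negative side is symmetric. The cost is therefore at most $2(m+1)^{3w+1}N^{-2}\le2/N$.

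Take a surviving $k$-consistent pair in $X\times Y$. Let $I$ consist of the groups of its probe and its heads in $V$. We change the potentials outside $I$ to make the triple prepared.

From each head with nonnegative deficit, build a path of fresh groups to the sink. At each step clear the highest one bit of the deficit, or keep the deficit at $0$. Admissibility ensures that the deficit is $0$ by layer $L$. For each head with negative deficit, supply the required fresh groups with that deficit. In total there are at most $n^{12}$ demands. Each asks for a fresh group in a specified layer with a specified deficit $D$, where $|D|\le N/2$.

We meet the demands one at a time within $P(\alpha,I)\times P(\beta,I)$, losing at most a factor two in each conditional density. For a set of density $\eta$, call a value of a coordinate *light* if its marginal probability is below $1/(2N)$. If a coordinate has more than $N/5$ light values, Pinsker's inequality shows that its relative entropy from uniform exceeds $1/50$. By subadditivity of entropy, there are at most $50\ln(1/\eta)$ such coordinates.

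Throughout, $\eta\ge N^{-2}2^{-n^{12}}$ for both sets. Since $W=n^{13}$, the specified layer has a fresh group with at most $N/5$ light values in each set. At least $N/2$ pairs of values $(t,t+D)$ are in range, so for one of them neither value is light. Fix that pair and continue.

We obtain $\alpha'\in P(\alpha,I)$ and $\beta'\in P(\beta,I)$ with a prepared triple. Both survived Step 2, so
$$f(\alpha)\le f(\alpha')\le g(\beta')\le g(\beta).$$
The total cost is at most $n^{-cw}+3/N\le4n^{-cw}$. ∎

### A.2 Proof of Lemma 3

We use two facts about a block $(i,j]$ with $1\le i<j\le6T$.

First, if a probe avoids layers $i$ and $j$, none of its moves crosses the boundary of the block. Shifting either sample along a line therefore preserves conditions 1 and 3 of consistency. Inside the block, admissibility in layer $i'$ means just $D_v\ge-\zeta_k(i')$, since $L-6T\ge n$.

Second, for fixed $x$ or $y$ there are at most $mN^{m-1}$ lines, because the lowest sample on a line has some potential equal to $0$.

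**(R1).** Let the bit belong to the edge $(p,q)$, with $q$ in group $v$. Unless both ends are selected, $e_i(\alpha)=0$. If both are selected, probe those lying in layers $1,\dots,L$. If $p$ does not move to $v$, then $e_i(\beta)=1$. Otherwise consistency makes $q$ alive and the two main numbers equal. The positive sample's bonus is zero, so $e_i(\alpha)\le e_i(\beta)$.

**(R2).** Lemma 5 makes the triangle 1-refuted. It remains to prove:

$(*)$ *A 1-refuted triangle with a $Q$-tame label can be 4-refuted at cost $\Gamma QZ/N$.*

Suppose $f$ is tame. Delete $\alpha\in X\cap A$ if, for some long block whose end layers avoid its tag, no sample of $X\cap A$ at least $Z$ steps lower on its line has the same probe, tag, and label. For each block, each such class on a line loses at most $Z$ samples. The cost is at most
$$T^2(m+1)^{4w}\,QZ\,m/N\le\Gamma QZ/N.$$

Given a surviving 4-consistent pair in $X\times Y$, choose a long block whose end layers avoid the probe and the tag. This is possible because $4w<T$. Move $\alpha$ down to the guaranteed sample. Every head inside the block now has nonnegative deficit. The only negative deficits left at heads equal $-1$ and lie in layers at most $T$. The triple is thus 1-consistent, so $f(\alpha)\le g(\beta)$.

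If $g$ is tame, move $\beta$ upward instead, classifying samples by tag and label only.

**(R3).** Apply Lemma 5 to $\{f>g+1\}$ and $\{-f>-g+1\}$, and let $K(\alpha)$ be the union of the two probes. Every surviving 1-consistent pair in $X\times Y$ now has $|f-g|\le1$.

Let $X'$ consist of the $\alpha\in X\cap A$ that have a 1-consistent partner in $Y\cap B$, and let $X''=X\setminus X'$. Then $X''\times Y$ is 1-refuted, and $(*)$ makes it 4-refuted.

Tag $\alpha\in X'$ by the groups of $K(\alpha)$. Consider the samples of $X'$ on one line that share a tag avoiding the block's end layers. They also share a probe. A partner $\beta$ of the highest one is 1-consistent with all the lower ones, because lowering $a$ only increases deficits inside the block. Their labels all lie within $1$ of $g(\beta)$. Hence $f$ is 3-tame on $X'$.

For the other side, let $Y'$ consist of the samples in $Y\cap B$ that have a partner $\alpha\in X\cap A$. Tag each by the groups of one chosen partner's probe. On a line, the partner of the lowest sample with a given tag serves all higher ones. The rest is identical.

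**(R4).** By Lemma 5, we can 1-refute $\{f>g\}$ and 3-refute $\{f>g+C\}$. Give $\alpha$ the union of its two probes. Consider blocks $(i,j]$ with $T<i\le2T$ and $3T<j\le4T$. Call $\alpha$ *stuck* for such a block if, among the surviving samples with the same probe on its line, there is neither

- a lower sample with label at least $f(\alpha)$, nor
- a higher sample, fewer than $Z$ steps away, with label at least $f(\alpha)+C$.

Within $Z$ consecutive positions, the stuck samples with a given probe have strictly increasing labels that differ by less than $C$. So there are at most $C$ of them. Deleting all stuck samples costs at most
$$T^2(m+1)^{2w}C\left(\frac1Z+\frac mN\right)\le\frac{\Gamma C}Z.$$

Given a surviving 2-consistent pair, choose such a block whose end layers avoid its probe. In the first alternative, the lower sample $\alpha'$ gives a 1-consistent triple, so $f(\alpha)\le f(\alpha')\le g(\beta)$. In the second, the higher sample gives a 3-consistent triple, because the heads in the block keep deficits at least $-Z$. Then $f(\alpha)+C\le f(\alpha')\le g(\beta)+C$. Either way, $f(\alpha)\le g(\beta)$.

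**(R5).** Draw $\alpha$ and $\beta$ independently, and let $v$ be the group to which the source moves. Replace $b_v$ by $(a_v-1)\bmod N$. This leaves the distribution of $\beta$ unchanged.

The triple $(K(\alpha),a,\beta)$ is 1-consistent whenever $a_v\ne0$, the probe misses $v$, and all vertices of the probe are dead. These conditions fail with probability at most
$$\frac1N+\frac{2w}W+\frac{2w}{n^2}\le\frac3n.$$
Hence $\Pr[\alpha\in X\cap A,\ \beta\in Y\cap B]\le3/n$, which gives $\Pr[X]+\Pr[Y]\le1+3/n+\chi$. ∎
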